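\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Simpler Analysis of Without-Replacement Bilevel Optimization\\ via an Augmented Lagrangian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Huang proved that the single-loop bilevel algorithm WiOR-BO, which samples without replacement, finds an $\epsilon$-stationary point in $O(\epsilon^{-3})$ steps. Their proof follows two moving targets, the inner minimizer and the solution of a linear system, through a family of coupled estimates. We give a short proof of their main theorem in which no target is tracked. Up to sign, the three update directions are the partial gradients of one Lagrangian, and this Lagrangian plus a squared residual is a potential function. The theorem then follows from one descent inequality and one estimate for a block of steps, as in single-level optimization. The proof is self-contained, has explicit constants, and uses no Lipschitz bound for the hyper-gradient or for either target.
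\end{abstract}

\section{Introduction}
Bilevel optimization models learning tasks, such as hyper-parameter tuning and meta-learning, in which one objective is evaluated at the minimizer of another. The finite-sum problem is
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^p} h(x):=f(x,y_x),\qquad y_x=\operatorname*{arg\,min}_{y\in\mathbb R^d}g(x,y),
\end{equation}
where $f=\frac1m\sum_{i=1}^m f(\cdot\,;\xi_i)$, $g=\frac1n\sum_{j=1}^n g(\cdot\,;\zeta_j)$, and $g$ is strongly convex in $y$. Implicit differentiation of $\nabla_y g(x,y_x)=0$ gives the usual hyper-gradient formula~\cite{GW}:
\begin{equation}\label{eq:hg}
\nabla h(x)=\nabla_x f(x,y_x)-\nabla_{xy}g(x,y_x)u_x,\qquad
u_x=\nabla_{y^2}g(x,y_x)^{-1}\nabla_y f(x,y_x).
\end{equation}

The algorithm WiOR-BO of Li and Huang~\cite{LH} updates $x$ together with estimates $y$ of $y_x$ and $u$ of $u_x$. Their main result~\cite[Theorem~4.6]{LH} bounds the hyper-gradient for any example order whose errors average out. For permutations it gives $O(\epsilon^{-3})$ steps, against $O(\epsilon^{-4})$ for independent sampling. The proof measures progress by $h(x)$, $\|y-y_x\|^2$ and $\|u-u_x\|^2$. These quantities are defined implicitly, so it needs to know how fast $\nabla h(x)$, $y_x$ and $u_x$ move with $x$. It then derives a recursion and a sampling-error bound for each quantity, and closes the system with coupled drift estimates. This raises a question: \emph{can the theorem be proved without tracking $y_x$ and $u_x$?}

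\begin{table}[ht]
\centering
\caption{\textbf{Ingredients of the two proofs.} Numbers in the middle column refer to the appendix of~\cite{LH}.}\label{tab:1}
\smallskip
\begin{tabular}{l|l|l}
\toprule
\textbf{Ingredient} & \textbf{Li and Huang} & \textbf{This paper}\\
\midrule
Lipschitz bounds for $y_x$, $u_x$, $\nabla h$ & quoted as standard & not needed\\
Sampling error over a block & three bounds (B.8) & one (Lemma~\ref{lem:block})\\
Drift within a block & two coupled bounds (B.12) & from the same bound\\
Progress over a block & three recursions (B.9--B.11) & one (Lemma~\ref{lem:descent})\\
Relation of the potential to $h$ & by definition & at fixed $x$ (Lemma~\ref{lem:compare})\\
\bottomrule
\end{tabular}
\end{table}

We show that it can, and Table~\ref{tab:1} lists what is saved. The \textbf{contributions} are as follows.
\begin{enumerate}
\item We use a potential that is an explicit expression in $f$, $g$ and their derivatives at the current iterate. Its decrease comes down to completing one square.
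\item We deduce~\cite[Theorem~4.6]{LH} for every block length, every admissible learning rate and every exponent in the assumption on the example order. The projection step of the algorithm is accounted for.
\end{enumerate}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms. The matrices $\nabla_{xy}g\in\mathbb R^{p\times d}$ and $\nabla_{y^2}g\in\mathbb R^{d\times d}$ are blocks of $\nabla^2 g$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We set $h^*=\inf h$ and take it to be finite, since otherwise the theorem is vacuous.

\section{Related Works}
\textbf{Bilevel Optimization.} The update directions of WiOR-BO are those of SOBA~\cite{DAVM}. The analyses of such single-loop methods in~\cite{DAVM,CXB,LH,ZSL} all control the distances to $y_x$ and $u_x$. The interpretation of $u$ as a multiplier for the constraint $\nabla_y g=0$ is also known; see Liu et al.~\cite{LLY}. Closest to our viewpoint are Sharifi et al.~\cite{SAH}, who analyze a different, continuous-time method through $f+\beta\|\nabla_y g\|$, and Gu, Wu and Yang~\cite{GWY}, who apply smoothed descent-ascent to a regularized version of the Lagrangian used here. The hyper-gradient bound in our Lemma~\ref{lem:compare} is a version of~\cite[Lemma~4]{SAH} and~\cite[Theorem~2]{GWY}. Adding the squared constraint and stationarity residuals to a Lagrangian is the exact augmented Lagrangian construction of Di Pillo and Grippo~\cite{DG}. What we add is that a function of this kind is a potential for the unmodified WiOR-BO iteration.

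\textbf{Sample-selection.} Comparing a block of sampled steps with one full-gradient step is the standard way to analyze shuffling~\cite{MKR,NTP,KDS}. The average gradient error condition is due to Lu, Meng and De~Sa~\cite{LMD}. Shuffling for minimax problems is studied in~\cite{DSM,CY}, and in~\cite{DSM} the variables are stacked and driven by a single vector field. Our Lemma~\ref{lem:block} is an argument of this established type. All the estimates we need are proved below.

\section{Without-Replacement Sampling and the Bilevel Lagrangian}
Write $w=(x,y,u)$ and define, with all derivatives taken at $(x,y)$,
\[
D_x(w)=\nabla_x f-\nabla_{xy}g\,u,\qquad
D_y(w)=\nabla_y g,\qquad
D_u(w)=\nabla_{y^2}g\,u-\nabla_y f .
\]
Fix an example order $(\xi_t^\pi,\zeta_t^\pi)_{0\le t<T}$. Let $D_x^t,D_y^t,D_u^t$ be the same expressions formed from $f(\cdot\,;\xi_t^\pi)$ and $g(\cdot\,;\zeta_t^\pi)$. With constant learning rates, \textbf{WiOR-BO}~\cite[Algorithm~1]{LH} is the iteration
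\begin{equation}\label{eq:alg}
x_{t+1}=x_t-\eta D_x^t(w_t),\qquad
y_{t+1}=y_t-\gamma D_y^t(w_t),\qquad
u_{t+1}=u_t-\rho D_u^t(w_t).
\end{equation}
In addition, at $t=0$ and every $\operatorname{lcm}(m,n)$ steps thereafter, $u_t$ is projected onto the ball of radius $\iota$ about the origin. Thus $w_0$ lies in the convex set $W=\{(x,y,u):\|u\|\le\iota\}$.

The Lagrangian for minimizing $f$ subject to $\nabla_y g=0$ is
\begin{equation}\label{eq:lagr}
\Lambda(w)=f(x,y)-\langle u,\nabla_y g(x,y)\rangle,
\qquad\text{and}\qquad
\nabla\Lambda=(D_x,\,-D_u,\,-D_y).
\end{equation}
This identity suggests the proof. With full gradients, the $x$-step is gradient descent on $\Lambda$. To first order, the other two steps change $\Lambda$ only by a multiple of $\langle D_y,D_u\rangle$. By strong convexity, the $y$-step shrinks $D_y$ and the $u$-step shrinks $D_u$. Adding multiples of $\|D_y\|^2$ and $\|D_u\|^2$ to $\Lambda$ will therefore pay for the cross term.

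\section{Theoretical Analysis}
We use Assumptions~4.1, 4.2 and~4.5 of~\cite{LH}, which read as follows.

\begin{assumption}\label{as:f}
Every $f(\cdot\,;\xi_i)$ is $L$-smooth and satisfies $\|\nabla_y f(\cdot\,;\xi_i)\|\le C_f$.
\end{assumption}

\begin{assumption}\label{as:g}
Every $g(\cdot\,;\zeta_j)$ is twice differentiable, $L$-smooth, and $\mu$-strongly convex in $y$. The map $\nabla_{xy}g(\cdot\,;\zeta_j)$ is $L_{xy}$-Lipschitz and the map $\nabla_{y^2}g(\cdot\,;\zeta_j)$ is $L_{y^2}$-Lipschitz.
\end{assumption}

\begin{assumption}\label{as:order}
There are $\alpha\in\mathbb R$ and $C\ge0$ such that, whenever $0\le t<t+j\le T$,
\[
\Big\|\frac1j\sum_{\tau=t}^{t+j-1}\nabla f(x_t,y_t;\xi_\tau^\pi)-\nabla f(x_t,y_t)\Big\|^2\le j^{-\alpha}C^2 .
\]
The same inequality holds for $\nabla g$ and $\nabla^2 g$ along the examples $\zeta_\tau^\pi$.
\end{assumption}

The theorem in~\cite{LH} also assumes a uniform bound $A$ on the errors of individual examples, which our proof does not use. The radius $\iota$ is not specified there, but the proof uses $\|u_t\|\le C_f/\mu$. We allow any $\iota\ge C_f/\mu$. Set
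\[
\ell=5L+\iota(L_{xy}+L_{y^2}),\qquad \kappa=\ell/\mu\ge5 .
\]
Our residual $R$, potential function $V$ and stationarity measure $N$ are
\begin{equation}\label{eq:V}
R=\sqrt{9\kappa^2\|D_y\|^2+\|D_u\|^2},\qquad
V=\Lambda+\frac{R^2}{2\ell},\qquad
N=\|D_x\|+2\kappa R .
\end{equation}

\begin{theorem}[{\cite[Theorem~4.6]{LH}, with explicit constants}]\label{thm:main}
Let Assumptions~\ref{as:f}--\ref{as:order} hold and let $\iota\ge C_f/\mu$. Fix $c\ge72\kappa^3$ and put
\[
\tilde L_0=168c^2\ell,\qquad \tilde L=7c(3+2\iota).
\]
Run WiOR-BO for $T$ steps with $\gamma=\rho=c\eta$. For all positive integers $E,k$ such that $T=Ek$ and $0<\eta\le 1/(k\tilde L_0)$,
\begin{equation}\label{eq:main}
\frac1E\sum_{e=0}^{E-1}\|\nabla h(x_{ke})\|^2\le\frac{2\Delta}{kE\eta}+2\tilde L^2k^{-\alpha}C^2,
\end{equation}
where $\Delta=h(x_0)-h^*+\phi_y\|y_0-y_{x_0}\|^2+\phi_u\|u_0-u_{x_0}\|^2$ with $\phi_y=10\kappa^2\ell$ and $\phi_u=\ell$.
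\end{theorem}

The proof is in Appendix~\ref{app:proof}. With $\iota=C_f/\mu$ and $c=72\kappa^3$, all constants depend only on $L,\mu,C_f,L_{xy},L_{y^2}$. This gives the statement of~\cite{LH}, with its learning-rate ratios $c_1,c_2$ both equal to $c$ and with the same form of initial sub-optimality $\Delta$. That statement leaves the values of the constants open. Appendix~\ref{app:constants} compares ours with those arising in its original proof.

For $\alpha,C,\Delta>0$, the choices
\[
E=\lceil4\tilde L_0\Delta/\epsilon^2\rceil,\qquad
k=\lceil(2\tilde LC/\epsilon)^{2/\alpha}\rceil,\qquad
\eta=1/(k\tilde L_0)
\]
make the right side of~\eqref{eq:main} at most $\epsilon^2$. Hence $T=O(C^{2/\alpha}\epsilon^{-2-2/\alpha})$ steps suffice as $\epsilon\to0$. Suppose in particular that the order consists of permutations and that each example has error at most $A$. Errors cancel over a complete permutation, so Assumption~\ref{as:order} holds with $\alpha=2$ and $C=2\max(m,n)A$. This gives $T=O(\max(m,n)\epsilon^{-3})$. An order with $\alpha=2$ and $C=O(\max(m,n)^qA)$ gives $T=O(\max(m,n)^q\epsilon^{-3})$, as in~\cite{LH}.

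\section{Conclusion}
We have reproved the convergence theorem for WiOR-BO with an augmented Lagrangian as the potential. The descent argument involves only derivatives of $f$ and $g$, and the exact inner solutions appear only in a comparison at fixed $x$. The double-loop extension to conditional bilevel problems~\cite[Theorem~4.8]{LH} is a separate result and is not treated here.

\begin{thebibliography}{99}\small
\bibitem{CXB} X.~Chen, T.~Xiao, and K.~Balasubramanian. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. arXiv:2306.12067, 2023.
\bibitem{CY} H.~Cho and C.~Yun. SGDA with shuffling: faster convergence for nonconvex-P{\L} minimax optimization. arXiv:2210.05995, 2022.
\bibitem{DAVM} M.~Dagr\'eou, P.~Ablin, S.~Vaiter, and T.~Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. In \emph{NeurIPS}, 2022.
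\bibitem{DSM} A.~Das, B.~Sch\"olkopf, and M.~Muehlebach. Sampling without replacement leads to faster rates in finite-sum minimax optimization. arXiv:2206.02953, 2022.
\bibitem{DG} G.~Di~Pillo and L.~Grippo. A new class of augmented Lagrangians in nonlinear programming. \emph{SIAM J. Control Optim.}, 17(5):618--628, 1979.
\bibitem{GW} S.~Ghadimi and M.~Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
\bibitem{GWY} Z.~Gu, Q.~Wu, and J.~Yang. SGHA: A single-loop fully first-order algorithm for nonconvex-strongly-convex bilevel optimization. arXiv:2608.23211, 2026.
\bibitem{KDS} A.~Koloskova, N.~Doikov, S.~U. Stich, and M.~Jaggi. On convergence of incremental gradient for non-convex smooth functions. In \emph{ICML}, 2024.
\bibitem{LH} J.~Li and H.~Huang. Provably faster algorithms for bilevel optimization via without-replacement sampling. In \emph{NeurIPS}, 2024. arXiv:2411.05868.
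\bibitem{LLY} R.~Liu, Y.~Liu, W.~Yao, S.~Zeng, and J.~Zhang. Averaged method of multipliers for bi-level optimization without lower-level strong convexity. In \emph{ICML}, 2023.
\bibitem{LMD} Y.~Lu, S.~Y. Meng, and C.~De~Sa. A general analysis of example-selection for stochastic gradient descent. In \emph{ICLR}, 2022.
\bibitem{MKR} K.~Mishchenko, A.~Khaled, and P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. In \emph{NeurIPS}, 2020.
\bibitem{NTP} L.~M. Nguyen, Q.~Tran-Dinh, D.~T. Phan, P.~H. Nguyen, and M.~van Dijk. A unified convergence analysis for shuffling-type gradient methods. arXiv:2002.08246, 2020.
\bibitem{SAH} S.~Sharifi, N.~Abolfazli, E.~Yazdandoost Hamedani, and M.~Fazlyab. Safe gradient flow for bilevel optimization. arXiv:2501.16520, 2025.
\bibitem{ZSL} Y.~Zhou, J.~Shu, L.~Luo, J.~Liu, D.~Meng, G.~Dai, and H.~Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.
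\end{thebibliography}

\appendix

\section{Proof for the Theorem}\label{app:proof}
The hypotheses of Theorem~\ref{thm:main} are in force throughout. Put
\[
F=(D_x,cD_y,cD_u),\qquad F_t=(D_x^t,cD_y^t,cD_u^t),\qquad
s=k\eta,\qquad \sigma=c(3+2\iota)Ck^{-\alpha/2}.
\]
Note that $\eta\le s\le 1/(168c^2\ell)\le1/(6c\ell)$.

\begin{lemma}\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(a)] On $W$, the maps $(D_x,D_y,D_u)$ and $\nabla\Lambda$ are $\ell$-Lipschitz, and $F$ and $F_t$ are $c\ell$-Lipschitz.
\item[(b)] If $w\in W$, then $w-\eta F_t(w)$ and $w-sF(w)$ lie in $W$. Hence the projections after $t=0$ have no effect, and $w_{t+1}=w_t-\eta F_t(w_t)\in W$ for all $t$.
\item[(c)] If $0\le t<t+j\le T$, then $\big\|\sum_{\tau=t}^{t+j-1}(F_\tau-F)(w_t)\big\|\le k\sigma\,(j/k)^{1-\alpha/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The directions consist of five terms. The terms $\nabla_xf$, $\nabla_yf$ and $\nabla_yg$ are $L$-Lipschitz. Since $\|\nabla^2g\|\le L$, the terms $\nabla_{xy}g\,u$ and $\nabla_{y^2}g\,u$ have Lipschitz constants $L+\iota L_{xy}$ and $L+\iota L_{y^2}$ on $W$. The five constants sum to $\ell$, and the same holds for individual examples.

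(b) The new $u$-component is $(\mathrm{Id}-a\nabla_{y^2}g)u+a\nabla_yf$, with sampled or full derivatives and $a\in\{c\eta,cs\}$. As $a\le1/L$, its norm is at most $(1-a\mu)\iota+aC_f\le\iota$.

(c) Applying Assumption~\ref{as:order} to each of the five terms, with $\|u_t\|\le\iota$, gives the bound $c(3+2\iota)Cj^{1-\alpha/2}$.
\end{proof}

The next lemma says that $k$ sampled steps are close to one full step of size $s$.

\begin{lemma}\label{lem:block}
Let $t+2k\le T$, $w=w_t$, $w'=w_{t+k}$ and $M=2s(\|F(w)\|+2\sigma)$. Then
\begin{equation}\label{eq:block}
\|w'-w\|\le M,\qquad \|w'-w+sF(w)\|\le s(2\sigma+3c\ell M).
\end{equation}
\end{lemma}

\begin{proof}
Let $\delta=\max_{0\le j\le k}\|w_{t+j}-w\|$ and $S_j=\sum_{\tau=t}^{t+j-1}(F_\tau-F)(w)$. We claim that $\|S_j\|\le2k(\sigma+c\ell\delta)$ for $1\le j\le k$. If $\alpha\le2$, Lemma~\ref{lem:basic}(c) even gives $\|S_j\|\le k\sigma$. If $\alpha>2$, it gives $\|S_{j+k}\|\le k\sigma$. In that case we also apply it to the $k$ steps starting at $t+j$ and move the evaluation point from $w_{t+j}$ to $w$. This yields $\|S_{j+k}-S_j\|\le k\sigma+2kc\ell\delta$, and the claim follows.

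Summing the updates, for $1\le j\le k$ we get
\[
\|w_{t+j}-w+j\eta F(w)\|
=\eta\Big\|S_j+\sum_{\tau=t}^{t+j-1}\big(F_\tau(w_\tau)-F_\tau(w)\big)\Big\|
\le s(2\sigma+3c\ell\delta).
\]
Since $3c\ell s\le\frac12$, this implies $\delta\le s\|F(w)\|+2s\sigma+\delta/2$, that is, $\delta\le M$. The case $j=k$ now gives the second bound.
\end{proof}

We now show that $V$ decreases along any step close to a full step.

\begin{lemma}\label{lem:descent}
For all $w,w'\in W$, with $N=N(w)$,
\[
V(w')\le V(w)-\tfrac23sN^2+2N\|w'-w+sF(w)\|+5\kappa^2\ell\|w'-w\|^2 .
\]
\end{lemma}

\begin{proof}
Quantities without an argument are evaluated at $w$. Let $X,Y,U$ be the norms of $D_x,D_y,D_u$. The map $G=(3\kappa D_y,D_u)$ has norm $R$ and is $3\kappa\ell$-Lipschitz on $W$. Define
\[
Q(v)=\langle\nabla\Lambda,v-w\rangle+\tfrac1\ell\langle G,G(v)-G\rangle,\qquad v\in W.
\]
Using the smoothness of $\Lambda$ and expanding $\|G(w')\|^2$, we have
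\[
V(w')-V(w)\le Q(w')+\big(\tfrac12+\tfrac92\kappa^2\big)\ell\|w'-w\|^2\le Q(w')+5\kappa^2\ell\|w'-w\|^2 .
\]
The function $Q$ is Lipschitz with constant $\|\nabla\Lambda\|+3\kappa R\le X+4\kappa R\le2N$. It therefore suffices to prove $Q(\hat w)\le-\frac23sN^2$ for the full step $\hat w=w-sF(w)\in W$.

For this step,
\begin{align*}
\langle\nabla\Lambda,\hat w-w\rangle&\le s\,(-X^2+2cYU),\\
\langle D_y,D_y(\hat w)-D_y\rangle&\le s\,(-c\mu Y^2+\ell XY),\\
\langle D_u,D_u(\hat w)-D_u\rangle&\le s\,\big({-c\mu U^2}+\ell(X+cY)U\big).
\end{align*}
The first line follows from~\eqref{eq:lagr}. For the second, move $y$ by $-csD_y$ and use strong convexity, then move $x$ and use Lemma~\ref{lem:basic}(a). For the third, move $u$ by $-csD_u$, which changes $D_u$ by $-cs\nabla_{y^2}g\,D_u$, then move $(x,y)$ and use Lemma~\ref{lem:basic}(a).

Add the three lines with weights $1$, $9\kappa^2/\ell$ and $1/\ell$. Since $3\kappa YU\le R^2/2$, $9\kappa^2Y+U\le4\kappa R$ and $c\ge72\kappa^3$, we obtain
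\begin{align*}
Q(\hat w)/s&\le-X^2+X(9\kappa^2Y+U)+3cYU-\tfrac c\kappa R^2\\
&\le-X^2+4\kappa XR-36\kappa^2R^2\\
&=-\tfrac23(X+2\kappa R)^2-\tfrac13(X-10\kappa R)^2\;\le\;-\tfrac23N^2.\qedhere
\end{align*}
\end{proof}

It remains to relate $V$ and $N$ to $h$. This is done at a single value of $x$.

\begin{lemma}\label{lem:compare}
For every $w=(x,y,u)\in W$, we have $\|\nabla h(x)\|\le N(w)$ and
\[
h(x)\le V(w)\le h(x)+\phi_y\|y-y_x\|^2+\phi_u\|u-u_x\|^2 .
\]
\end{lemma}

\begin{proof}
Let $R=R(w)$ and $\bar w=(x,y_x,u)\in W$. Strong convexity gives $\|w-\bar w\|\le\|D_y(w)\|/\mu\le R/(3\ell)$. By~\eqref{eq:hg},
\[
\nabla h(x)=D_x(\bar w)+\nabla_{xy}g(x,y_x)\,\nabla_{y^2}g(x,y_x)^{-1}D_u(\bar w),
\]
because the terms containing $u$ cancel. Hence $\|\nabla h(x)\|\le\|D_x(w)\|+\frac R3+\kappa(R+\frac R3)\le N(w)$.

Next, $\Lambda(\bar w)=h(x)$, so the smoothness of $\Lambda$ gives
\[
|\Lambda(w)-h(x)|\le\|D_u(w)\|\,\|w-\bar w\|+\frac\ell2\|w-\bar w\|^2\le\frac{R^2}{3\ell}+\frac{R^2}{18\ell}\le\frac{R^2}{2\ell}.
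\]
Thus $h(x)\le V(w)\le h(x)+R^2/\ell$. Finally, $D_y$ and $D_u$ vanish at $(x,y_x,u_x)$, and this point lies in $W$ because $\|u_x\|\le C_f/\mu$. As $D_y$ does not depend on $u$, Lemma~\ref{lem:basic}(a) gives $R^2/\ell\le(9\kappa^2+1)\ell\|y-y_x\|^2+\ell\|u-u_x\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $0\le e\le E-1$, and let $w=w_{ke}$ and $N=N(w)$. If $e\le E-2$, take $w'=w_{k(e+1)}$. The last block does not affect the left side of~\eqref{eq:main}, so for $e=E-1$ take $w'=w-sF(w)$. In both cases $w'\in W$ and~\eqref{eq:block} holds.

Since $c\ge4\kappa$, we have $\|F(w)\|\le\|D_x(w)\|+cR(w)\le cN/(2\kappa)$, and therefore $\kappa M\le cs(N+\sigma)$. Insert~\eqref{eq:block} into Lemma~\ref{lem:descent} and use $6/\kappa\le2$:
\begin{align*}
V(w')-V(w)&\le-\tfrac23sN^2+4sN\sigma+6c\ell sNM+5\kappa^2\ell M^2\\
&\le-\tfrac23sN^2+4sN\sigma+7c^2\ell s^2(N+\sigma)^2\\
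&\le-\tfrac12sN^2+49s\sigma^2 .
\end{align*}
The last line uses $7c^2\ell s\le\frac1{24}$, $(N+\sigma)^2\le2N^2+2\sigma^2$ and $4N\sigma\le\frac1{12}N^2+48\sigma^2$.

Now sum over $e$. By Lemma~\ref{lem:compare}, we have $N(w_{ke})\ge\|\nabla h(x_{ke})\|$, $V\ge h^*$ on $W$, and $V(w_0)\le h^*+\Delta$. Hence
\[
\frac s2\sum_{e=0}^{E-1}\|\nabla h(x_{ke})\|^2\le\Delta+49Es\sigma^2 .
\]
Dividing by $Es/2$ gives~\eqref{eq:main}, because $s=k\eta$ and $49\sigma^2=\tilde L^2k^{-\alpha}C^2$.
\end{proof}

\section{Comparison with the Original Analysis}\label{app:constants}
Nothing in this section is needed for Theorem~\ref{thm:main}.

\textbf{Separate example orders.} The proof in~\cite{LH} allows a different order for each of the five sampled derivatives. So does ours, without change: samples enter only through Lemma~\ref{lem:basic}, which treats the five terms separately.

\textbf{Size of the constants.} We have not optimized the constants, but a normalization improves their dependence on $\mu$. Suppose $\iota=C_f/\mu\ge1$. Replacing $(f,u,\iota,\eta)$ by $(f/\iota,\,u/\iota,\,1,\,\iota\eta)$, with $\gamma$ and $\rho$ fixed, leaves $x_t$ and $y_t$ unchanged and preserves the assumptions with $C_f$ replaced by $\mu$. Apply Theorem~\ref{thm:main} to the normalized problem and multiply~\eqref{eq:main} by $\iota^2$. This gives the theorem for the original problem, with the normalized values of $c,\tilde L_0,\tilde L,\phi_y$ multiplied by $\iota$ and that of $\phi_u$ divided by $\iota$. As $\mu\to0$ with $L,C_f,L_{xy},L_{y^2}$ fixed, we obtain
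\[
c=O(\mu^{-4}),\quad \tilde L_0=O(\mu^{-7}),\quad \tilde L=O(\mu^{-4}),\quad \phi_y=O(\mu^{-3}),\quad \phi_u=O(\mu).
\]
The expressions in the appendix of~\cite{LH} for $\max(c_1,c_2),\tilde L_0,\tilde L,\phi_y,\phi_u$ have orders $\mu^{-4}$, $\mu^{-8}$, $\mu^{-4}$, $\mu^{-1}$ and $\mu^{2}$. Our learning-rate and noise constants are thus of no larger order, while our weights on the two initial errors are larger.

\end{document}
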